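# Subcritical Detection in the Spiked Matrix Model via the Return Amplitude of the QAOA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Basso and Mei found that, at constant depth, one layer of the quantum approximate optimization algorithm (QAOA) is about as useful for recovering a planted signal as one step of power iteration. We ask whether this remains true when the task is to detect the signal, and the quantity read out is the amplitude for the QAOA to return to its initial state. It does not. For spiked matrices at any fixed signal strength below the spectral threshold, we give instance-independent angles of polylogarithmic depth for which the standard QAOA returns to its initial state, with a phase that approximates the log-likelihood ratio. This yields tests arbitrarily close to the statistical optimum. Classical algorithms need $\Omega(n)$ matrix–vector products for any constant advantage over guessing.

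We also determine how many cost layers a general quantum algorithm needs. Detection has a sharp threshold at $\frac14\log n/\log\log n$ queries. For every $k$, the signed $k$-cycle count becomes visible exactly at $\frac k4\log n/\log\log n$ queries.

## 1 Introduction

Consider the spiked tensor model of order two. The data is an $n\times n$ matrix

$$Y=(\lambda/n)\,uu^\top+W/\sqrt n, \tag{1.1}$$

where $u$ is uniform on $\{\pm1\}^n$ and $W$ has independent $\mathcal N(0,1)$ entries. Let $\mathbb P_1$ be the law of $Y$, let $\mathbb P_0$ be its law when $\lambda=0$, and let $L_n=d\mathbb P_1/d\mathbb P_0$. The *advantage* of a test is

$$\mathrm{Adv}=\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept}).$$

Achieving $\liminf_n\mathrm{Adv}>0$ is called *weak detection*.

Put $\theta=\sqrt2\lambda$. The spectral threshold is $\theta=1$, and **we fix $\theta\in(0,1)$ throughout**. In this regime $u$ cannot be recovered, but weak detection is possible. The evidence is spread over the whole spectrum, and the optimal advantage converges to a known constant [ALR87, EKJ20].

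The QAOA [FGG14] for this model uses the cost $C(z)=z^\top Yz$, the mixer $B=\sum_jX_j$ and the initial state $|s\rangle=|+\rangle^{\otimes n}$. At depth $p$ it prepares

$$|\gamma,\beta\rangle=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}|s\rangle. \tag{1.2}$$

Zhou, Basso and Mei [ZBM24] studied the overlap between $u$ and a sample from this state. They proved for $p=1$, and derived heuristically for fixed $p$, that recovery begins at $\lambda\asymp n^{1/(2p)}$. This is also the threshold of $p$ steps of power iteration, and they found the same agreement for tensors.

Their comparison treats a cost layer as one matrix–vector product. A sample, however, does not reveal the global phase of (1.2). We therefore ask:

> What does the return amplitude $\langle s|\gamma,\beta\rangle$ know about the spike, and is it more than a comparable number of matrix–vector products can learn?

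**Our contribution.** We prove that the return amplitude computes the likelihood ratio. For any fixed accuracy and any real $\tau$, there are angles of depth $\operatorname{polylog}(n)$, independent of $Y$, such that

$$|\gamma,\beta\rangle\approx L_n(Y)^{i\tau}\,|s\rangle .$$

The circuit is exactly (1.2). A bounded number of runs with one control qubit then gives a nearly optimal test (Theorem 1). In contrast, every adaptive classical algorithm using $o(n)$ matrix–vector products has vanishing advantage (Proposition 3.3).

We then allow arbitrary mixers, ancillas and angles. With

$$\ell_n=\log n/\log\log n,$$

weak detection begins at $(\frac14+o(1))\ell_n$ queries. The optimal advantage is attainable if and only if the number of queries is $\omega(\ell_n)$. Between these regimes there is one sharp threshold for each term in the cycle expansion of $\log L_n$ (Theorem 2).

The separation concerns the number of accesses to $Y$. With all entries in hand, a classical computer can perform the optimal test in polynomial time.

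## 2 Background and related work

### 2.1 Spiked matrix model and prior algorithms

The antisymmetric part of $Y$ is independent noise, so we work with

$$M=(Y+Y^\top)/\sqrt2=(\theta/n)\,uu^\top+G.$$

Here $G$ is a GOE matrix, with density proportional to $e^{-n\operatorname{Tr}G^2/4}$. The *signed cycle counts* are

$$\xi_1=\operatorname{Tr}M,\qquad \xi_2=\sum_{i\ne j}\Big(M_{ij}^2-\frac1n\Big),\qquad \xi_k=\sum_{i_1,\dots,i_k\text{ distinct}}M_{i_1i_2}\cdots M_{i_ki_1}\quad(k\ge3).$$

Under $\mathbb P_0$ they converge jointly to independent variables $\Xi_k\sim\mathcal N(0,2k)$. Under $\mathbb P_1$ the limits are shifted by $\theta^k$. As $n\to\infty$ and then $k\to\infty$, the statistic

$$\mathcal L_k=\sum_{j\le k}\Big(\frac{\theta^j\xi_j}{2j}-\frac{\theta^{2j}}{4j}\Big) \tag{2.1}$$

approximates $\log L_n$ in probability. The test $\{\mathcal L_k>0\}$ has limiting advantage

$$\alpha_k=\operatorname{erf}\Big(\tfrac14\big(\textstyle\sum_{j\le k}\theta^{2j}/j\big)^{1/2}\Big),\qquad 0=\alpha_0<\alpha_1<\dots<\alpha_\infty ,$$

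and $\alpha_\infty$ is optimal among all tests. These facts go back to [ALR87]; see also [BM18, EKJ20], and [CL19, NW26] for tests based on linear spectral statistics. Appendix A proves the forms we use.

**Matrix–vector algorithms.** Simchowitz, El Alaoui and Recht [SER18] proved logarithmic lower bounds for finding a spike above the spectral threshold. Braverman et al. [BHSW20] proved linear lower bounds for high-precision eigenvalue problems. We use the conditioning argument of these papers.

### 2.2 The QAOA and phase queries

The *Hadamard test* runs (1.2) controlled on an extra qubit. It outputs a sign with mean $\operatorname{Re}\langle s|\gamma,\beta\rangle$.

More generally, a *$p$-query algorithm* has a discrete or continuous register holding $(\gamma,x)\in\mathbb R\times\mathbb R^n$, together with any workspace. It applies the multiplication operator $e^{-i\gamma x^\top Yx}$ a total of $p$ times and outputs a sign, with $+1$ meaning acceptance. Its initial state, its other unitaries and its final measurement are arbitrary but independent of $Y$.

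This model includes the Hadamard test. It also includes variational training of the angles, provided the layers used in training are counted.

**Related quantum algorithms and lower bounds.** Exponential query separations for the QAOA are known for specially structured optimization problems [MZ24, HOB+26]. The speedups for tensor PCA in [Has20, SOKB24] are quartic and concern running time. The QAOA on dense spin glasses has a spin–boson description at fixed depth [BKS+26]. Here we need growing depth, and we must resolve order-one fluctuations in a phase of much larger order.

Childs, Hung and Li [CHL21] observed that few matrix queries produce only low-rank Fourier frequencies. Childs [Chi26] and Augustino et al. [ACF+26] developed this into lower bounds for real matrix problems such as the determinant. Our lower bound starts from the same observation. It differs in treating a Gaussian testing problem and in identifying leading constants.

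## 3 Main results

### 3.1 The likelihood ratio as the phase of the QAOA state

Our first theorem shows that any fixed linear combination of cycle counts can be written into the global phase.

**Theorem 1 (Detection by polylogarithmic-depth QAOA).** *The following hold under both $\mathbb P_0$ and $\mathbb P_1$, with angles that do not depend on $Y$.*

*(a) Fix $k\ge1$ and $t_0,\dots,t_k\in\mathbb R$. There are angles of depth $(\log n)^{O(k^3)}$ such that*

$$\Big\|\,|\gamma,\beta\rangle-e^{i(t_0+t_1\xi_1+\dots+t_k\xi_k)}|s\rangle\Big\|\longrightarrow0\quad\text{in probability.}$$

*(b) Fix $\tau\in\mathbb R$ and $\varepsilon>0$. There are angles of polylogarithmic depth such that, for large $n$,*

$$\big\||\gamma,\beta\rangle-L_n^{i\tau}|s\rangle\big\|\le\varepsilon\quad\text{with probability at least }1-\varepsilon .$$

*(c) For every $\varepsilon>0$, the majority of a bounded number of Hadamard tests of one polylogarithmic-depth QAOA circuit has $\liminf_n\mathrm{Adv}\ge\alpha_\infty-\varepsilon$.*

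In (b) and (c) the exponent of the logarithm depends on the fixed parameters. Section 4 outlines the argument, and Appendix B gives the proof.

**Remark 3.1 (Weak detection without a control qubit).** Let $V(M)$ be the circuit in (a), with $t_j=0$ for odd $j$, and let $\Phi$ be its target phase. We have $Z^{\otimes n}V(M)Z^{\otimes n}=\overline{V(-M)}$, and $\mathbb P_0$ is invariant under $M\mapsto-M$. Hence $V(M)$ multiplies $|-\rangle^{\otimes n}$ by $e^{-i\Phi}$ up to a vanishing error. By contiguity this also holds under $\mathbb P_1$.

Now start from $(|+\rangle^{\otimes n}+|-\rangle^{\otimes n})/\sqrt2$, which is the uniform superposition of even-parity strings. The parity $\prod_iz_i$ of the measured string has conditional mean $\cos2\Phi+o_{\mathbb P}(1)$. Choosing $2\Phi=\xi_2-\pi/2$ achieves weak detection from a single sample.

**Remark 3.2 (Tensors of even order).** The law of the return amplitude is the same for every fixed $u\in\{\pm1\}^n$, because bit flips commute with $B$ and fix $|s\rangle$. The test in (c) therefore applies to the unfolded $q$-tensor QAOA of [ZBM24]. For even $q$ and $\lambda_n=\lambda n^{(q-2)/4}$ in their normalization, it achieves advantage $\alpha_\infty-\varepsilon$ at polylogarithmic depth. We do not claim our lower bounds for that model.

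**Comparison with classical matrix–vector algorithms.** The next statement covers power iteration, Lanczos iteration and approximate message passing, with unlimited computation between steps.

**Proposition 3.3.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Every randomized adaptive algorithm that accesses $Y$ through at most $\delta n$ exact products $Yv$ or $Y^\top v$ has $\limsup_n|\mathrm{Adv}|\le\varepsilon$.*

The proof is in Appendix D. Since $n$ products reveal $Y$, the classical complexity of weak detection is $\Theta(n)$.

### 3.2 Sharp thresholds for the number of cost layers

We now ask how many queries are needed when the rest of the circuit is unrestricted.

**Theorem 2 (The $k$-cycle threshold is $\frac k4\ell_n$).** *Fix $c>0$.*

*(a) Let $k\ge0$ and $c<(k+1)/4$. Every algorithm with at most $c\ell_n$ queries satisfies*

$$\limsup_n\mathrm{Adv}\le\alpha_k .$$

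*Moreover, under $\mathbb P_0$ its output is asymptotically independent of any fixed finite collection of the counts $\xi_{k+1},\xi_{k+2},\dots$*

*(b) Let $k\ge1$ and $c>k/4$. For any fixed $t_0,\dots,t_k$, some algorithm with at most $c\ell_n$ queries outputs a sign whose conditional mean given $Y$ is*

$$\cos(t_0+t_1\xi_1+\dots+t_k\xi_k)+o_{\mathbb P}(1)$$

*under both $\mathbb P_0$ and $\mathbb P_1$.*

*(c) Consequently, weak detection with $c\ell_n$ queries is impossible for $c<1/4$ and possible for $c>1/4$. Advantage $\alpha_\infty-o(1)$ is attainable with $p_n$ queries if and only if $p_n/\ell_n\to\infty$.*

The proof is in Appendix C.

**Remark 3.4 (Scope of the two bounds).** The thresholds do not depend on $\theta$. Part (a) places no bound on the angles, so it applies to the QAOA with arbitrary $n$-dependent parameters. The circuits in (b) query real vectors and use Fourier transforms as mixers. For the qubit circuit (1.2), our results place the required number of layers between $(\frac14-o(1))\ell_n$ and $\operatorname{polylog}(n)$.

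## 4 Sketch of technical contributions

**Proof sketch for Theorem 1.** We use a constant mixer angle and let the cost angles follow a smooth pulse of total area $\zeta$. As in adiabatic theory [Nen93], smoothness suppresses transitions out of $|s\rangle$, here through order $\log n$ in $\zeta$. This alone is insufficient, since $\|C\|$ has order $n$ and the Taylor remainder could be large.

Averaging over the noise turns the return probability into a partition function with pair interactions of size $\zeta^2/n$. We show that it has no zeros in a disc of fixed radius, whatever the depth. Its first $O(\log n)$ Taylor coefficients then determine it, by Barvinok's interpolation principle [Bar16]. The zero-freeness argument is a polymer induction in the style of [Dob96]. A related expansion for Loschmidt echoes of local Hamiltonians appears in [WA23].

The pulse therefore contributes only a phase. The coefficient of $\zeta^j$ in this phase is a sum over connected even multigraphs, and its fluctuations reduce to $\xi_1,\dots,\xi_j$. Concatenating pulses of $k$ different areas inverts this triangular system.

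**Proof sketch for Theorem 2.** Adding two independent Gaussian spikes of strength $a$ to $M$ multiplies the Fourier mode $e^{i\operatorname{Tr}TM}$ by $\det(I-2iaT/n)^{-1}$. After $p$ queries, this determinant has degree at most $r=2p$ in $a$. The acceptance probability therefore satisfies linear recurrences in the numbers of added spikes.

The main step shows that order $n$ weak spikes can also be *subtracted* from the GOE, at the price of passing to a signed measure of total variation at most 2. The solution of the recurrences is thus bounded on a box of side $n^{1-o(1)}$ around the origin.

Its frequencies must then come from degree-$r$ polynomials whose modulus is $1\pm n^{-1+o(1)}$ on an interval. Their zeros have modulus at least $R\approx n^{1/(2r)}$, so the sensitivity to $\xi_k$ is at most of order $r/R^k$. This vanishes when $p<(\frac k4-\varepsilon)\ell_n$. The Butterworth polynomials of filter theory attain this bound on the zeros, and they give the matching algorithm.

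## 5 Discussion

For subcritical detection, polylogarithmically many cost layers do what $o(n)$ matrix–vector products cannot. The information lies in a phase that ordinary sampling discards, although a change of initial state moves it into the parity of the sample.

Three questions remain open. We do not know whether the transverse-field mixer can reach depth $O(\ell_n)$. We also do not know the exact optimal advantage at $c\ell_n$ queries for $c>1/4$, since Theorem 2(b) produces only one noisy sign per run. Finally, our proofs use contiguity and do not cover $\theta\ge1$.

## Appendix A. Cycle counts and smooth windows

Implicit constants may depend on the fixed parameters, but not on $n$. Notation introduced in Appendices B–D is local to each appendix.

**Lemma A.1.** *Let $\Gamma$ be a fixed connected multigraph with $k\ge1$ edges and all degrees even, loops allowed. Let $\Sigma_\Gamma$ be the sum of $\prod_{ab\in\Gamma}M_{\iota(a)\iota(b)}$ over injective labelings $\iota$ of its vertices. Under $\mathbb P_0$,*

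$$\Sigma_\Gamma-\mathbb E_0\Sigma_\Gamma=\mathbf 1\{\Gamma\text{ is the }k\text{-cycle}\}\,\xi_k+\sum_{j<k}c_j\xi_j+O_{L^2}(n^{-1/2}),$$

*where the $c_j$ are deterministic and bounded.*

*Proof.* Expand each monomial in Hermite polynomials. A term is obtained by deleting $d$ pairs of parallel edges, at a factor $O(1/n)$ each, and Wick ordering the remaining multigraph $\Gamma'$. The terms with no remaining edges give the mean.

Otherwise, suppose $\Gamma'$ has $k'$ edges and $v'$ non-isolated vertices, forming $c'$ components. If $\Gamma$ has $v$ vertices, its connectedness gives $d\ge v-v'+c'-1$. Labeling the isolated vertices contributes a deterministic factor at most $n^{v-v'}$. By orthogonality, the Wick-ordered sum over the other labels has $L^2$ norm $O(n^{(v'-k')/2})$.

The term is thus $O_{L^2}(n^{1-c'+(v'-k')/2})$. All degrees in $\Gamma'$ are even, so $v'\le k'$. The exponent is at most $-1/2$ unless $\Gamma'$ is a single cycle, in which case the term is a bounded multiple of $\xi_{k'}$. ∎

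The trace $\operatorname{Tr}M^k$ is a sum of such $\Sigma_\Gamma$, in which the $k$-cycle occurs once. Inverting this triangular relation gives real polynomials $h_k$ of degree $k$, with coefficients bounded in $n$, such that

$$\xi_k=\operatorname{Tr}h_k(M)-\mathbb E_0\operatorname{Tr}h_k(M)+O_{L^2}(n^{-1/2}). \tag{A.1}$$

Centered polynomial traces of the GOE are jointly asymptotically Gaussian [Joh98]. The $\xi_k$ are orthogonal, have variances tending to $2k$, and have bounded fourth moments by hypercontractivity. This recovers the convergence $\xi\Rightarrow\Xi$ under $\mathbb P_0$.

For a sequence $y$ with $\sum_j y_j^2/j<\infty$, set

$$\mathcal E_y=\exp\sum_j\Big(\frac{y_j\Xi_j}{2j}-\frac{y_j^2}{4j}\Big).$$

The next lemma is an instance of Janson's second moment method [Jan95, BM18].

**Lemma A.2.** *Let $S$ be independent of $G$ and have one of the following forms.*

1. *$S=(\theta/n)uu^\top$. In this case put $y_j=\theta^j$.*
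2. *$S=\sum_{i\le m}a_ig_ig_i^\top$, where the $a_i>0$ are fixed with $\sum_i a_i\le1/4$, and the $g_i\sim\mathcal N(0,I/n)$ are independent and conditioned on $\|g_i\|\le2$. In this case put $y_j=\sum_ia_i^j$.*

*Let $L^S$ be the density of $G+S$ with respect to $G$. For every bounded continuous function $\chi$ of finitely many coordinates,*

$$\mathbb E_0\big(L^S-\chi(\xi)\big)^2\longrightarrow\mathbb E\big(\mathcal E_y-\chi(\Xi)\big)^2 .$$

*Proof.* With high probability the entries of $S$ are $O(\log n/n)$. Expand $\xi_k(G+S)$. The terms using only $S$ sum to $\operatorname{Tr}S^k+o(1)$, which tends to $y_k$ in probability.

Consider a pattern with $j$ edges from $G$, where $0<j<k$. These edges form paths covering $v\ge j+1$ vertices. Conditionally on $S$, the sum for this pattern has second moment

$$O\big(n^{v}\cdot n^{-j}\cdot n^{2(k-v)}(\log n/n)^{2(k-j)}\big)=o(1).$$

Hence $\xi_k(G+S)=\xi_k(G)+y_k+o_{\mathbb P}(1)$, and $\mathbb E_0[L^S\chi(\xi)]\to\mathbb E[\mathcal E_y\chi(\Xi)]$.

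For an independent copy $S'$ we have $\mathbb E_0(L^S)^2=\mathbb E\exp(\frac n2\operatorname{Tr}SS')$. Given uniform integrability, the central limit theorem shows that this tends to $(1-\theta^2)^{-1/2}$ in case 1 and to $\prod_{i,j}(1-a_ia_j)^{-1/2}$ in case 2. Both limits equal $\mathbb E\mathcal E_y^2$.

In case 1, uniform integrability follows from $\mathbb E e^{t\langle u,u'\rangle^2/(2n)}\le(1-t)^{-1/2}$ for $\theta^2<t<1$. In case 2, Jensen's inequality gives $\mathbb E e^{n\operatorname{Tr}SS'}\le\mathbb Ee^{n\langle g,g'\rangle^2/16}=O(1)$. Expanding the square finishes the proof. ∎

In particular $\mathbb E_0L_n^2=O(1)$, so convergence in probability under $\mathbb P_0$ implies the same under $\mathbb P_1$. Taking $\chi$ to be a truncation of $e^{\mathcal L_k}$ gives the approximation stated at (2.1).

**Windows.** The *$(J,N)$-window* $w$ is the $J$-fold convolution of the uniform distribution on $\{0,\dots,N-1\}$. Let $\nabla$ denote the forward difference. Applying one difference to each of $j$ convolution factors gives

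$$\|\nabla^jw\|_1\le(2/N)^j\qquad(0\le j\le J). \tag{A.2}$$

## Appendix B. Proof of Theorem 1

We work under $\mathbb P_0$, which suffices by contiguity. Fix $k$ and let $n$ be large.

### B.1 A single pulse

Put

$$H=\sum_{i<j}M_{ij}Z_iZ_j=C/\sqrt2-\xi_1/2,\qquad B'=(n-B)/2 .$$

The operator $B'$ counts qubits in the state $|-\rangle$, so its kernel is spanned by $|s\rangle$. Set

$$K=\lceil3\log n\rceil,\qquad J=K^3,\qquad N=16K^2,\qquad T=JN,$$

and let $w$ be the $(J,N)$-window. It is supported in $\{0,\dots,T-1\}$. With the convention $t_{j+1}=t_1$, define

$$\kappa_j(\omega)=\sum_{t_1,\dots,t_j}\ \prod_{a=1}^jw_{t_a}e^{-i\omega|t_a-t_{a+1}|}.$$

We choose $\omega$ so that

$$|e^{i\omega\nu}-1|\ge\frac1{4K}\quad(\nu=1,\dots,2K),\qquad\prod_{j=2}^k|\kappa_j(\omega)|\ge T^{-k^2}. \tag{B.1}$$

Such an $\omega$ exists. For uniform $\omega\in[0,2\pi]$, the first condition fails with probability at most $1/4$, by a union bound. Each $\kappa_j$ is a polynomial in $e^{-i\omega}$ with modulus at most 1 and constant term $\sum_tw_t^j\ge T^{1-j}$. Jensen's formula gives $\mathbb E_\omega[-\log|\kappa_j|]\le(j-1)\log T$. By Markov's inequality, the second condition fails with probability at most $1/2$.

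Write $H(t)=e^{i\omega tB'}He^{-i\omega tB'}$. For $\zeta\in\mathbb C$ define

$$U(\zeta)=e^{-i\zeta w_{T-1}H(T-1)}\cdots e^{-i\zeta w_0H(0)},\qquad A(\zeta)=\langle s|U(\zeta)|s\rangle .$$

For real $\zeta$, the unitary $V(\zeta)=e^{-i\zeta\xi_1/2}U(\zeta)$ and its inverse are each a product of at most $T+1$ QAOA layers with deterministic angles.

**Lemma B.1.** *For every symmetric $M$ and $1\le j\le K$, the coefficient of $\zeta^j$ in $A(\zeta)\overline{A(\bar\zeta)}$ has modulus at most $j\,4^{-J}(T\|H\|)^j$.*

*Proof.* Let $\psi_j$ be the coefficient of $\zeta^j$ in $U(\zeta)|s\rangle$. Group its terms by their time offsets $0=d_1\le\dots\le d_j<T$ from the earliest time. This gives

$$\psi_j=(-i)^j\sum_dc_d\Big(\sum_{t\in\mathbb Z}e^{i\omega tB'}\prod_aw_{t+d_a}\Big)H(d_j)\cdots H(d_1)|s\rangle ,$$

where $c_d\le1$ is a product of inverse factorials.

The vector $H(d_j)\cdots H(d_1)|s\rangle$ lies in the eigenspaces $B'=\nu$ with $\nu\le2j$. By the product rule and (A.2), the $J$-th difference of $t\mapsto\prod_aw_{t+d_a}$ has $\ell^1$ norm at most $(2j/N)^J$. For $\nu\ne0$, summation by parts and (B.1) therefore bound the sum over $t$ by $(8Kj/N)^J\le2^{-J}$.

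So the component $\psi_j^\perp$ orthogonal to $|s\rangle$ has norm at most $2^{-J}(T\|H\|)^j$. For real $\zeta$, unitarity gives $|A(\zeta)|^2=1-\|\sum_{j\ge1}\zeta^j\psi_j^\perp\|^2$. Comparing coefficients proves the claim. ∎

### B.2 A zero-free disc independent of the depth

Consider functions of signs $z_i^t$, where $i\in[n]$ is a *site* and $t$ ranges over a finite set. Let $\|F\|$ be the sum of the absolute values of the multilinear coefficients of $F$. This norm is submultiplicative.

Let $\Lambda$ be a tensor product of single-site linear functionals. Assume that each sends $1$ to $1$ and has modulus at most 1 on monomials.

**Lemma B.2.** *Suppose $f_{ij}$ depends only on sites $i,j$, and $\|f_{ij}\|\le1/(10n)$. For $V\subseteq[n]$, put $\Pi_V=\prod_{\{i,j\}\subseteq V}(1+f_{ij})$ and $\mathcal Z_V=\Lambda\Pi_V$. Then $\mathcal Z_V\ne0$ and*

$$|\mathcal Z_V/\mathcal Z_{V\setminus i}-1|\le\tfrac12\quad(i\in V).$$

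*Moreover, if $F$ depends only on the sites in $I\subseteq V$, then*

$$|\Lambda(F\Pi_V)|\le3^{|I|}\,\|F\|\,|\mathcal Z_V| .$$

*Proof.* We induct on $|V|$, the empty case being trivial. For $i\in V$, write

$$\Pi_V=\Pi_{V\setminus i}\sum_{Q\subseteq V\setminus i}\ \prod_{j\in Q}f_{ij}.$$

Apply the functional at site $i$ to $F\prod_{j\in Q}f_{ij}$. The result depends on the sites $(I\setminus i)\cup Q$ and has norm at most $\|F\|(10n)^{-|Q|}$. Note also that $\sum_Q(3/(10n))^{|Q|}\le e^{0.3}<3/2$.

For $F=1$, the induction hypothesis bounds the terms with $Q\ne\emptyset$ by $\frac12|\mathcal Z_{V\setminus i}|$. This proves the first claim. For $I\neq\emptyset$, choose $i\in I$. The same expansion gives

$$|\Lambda(F\Pi_V)|\le\tfrac32\cdot3^{|I|-1}\|F\|\,|\mathcal Z_{V\setminus i}|\le3^{|I|}\|F\|\,|\mathcal Z_V| .\qquad∎$$

We apply this with the single-site functional

$$\Lambda(z^{t_1}\cdots z^{t_m})=\langle+|Z(t_m)\cdots Z(t_1)|+\rangle\qquad(t_1<\dots<t_m),$$

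where $Z(t)$ is conjugated in the same way as $H(t)$. This functional vanishes on odd monomials and satisfies $\Lambda(z^tz^{t'})=e^{-i\omega|t-t'|}$. Expanding each layer multilinearly shows that

$$A(\zeta)=\Lambda\exp\Big(-i\zeta\sum_{i<j}M_{ij}\phi_{ij}\Big),\qquad\phi_{ij}=\sum_tw_tz_i^tz_j^t,\qquad\|\phi_{ij}\|=1. \tag{B.2}$$

**Lemma B.3.**

*(a) For real $|\zeta|\le1/20$, we have $\mathbb E_0[1-|A(\zeta)|^2]\le n^{-2}$.*

*(b) For complex $|\zeta|\le1/5$, we have $\mathbb E_0A(\zeta)\ne0$ and $\mathbb E_0|A(\zeta)|^2\le\frac54|\mathbb E_0A(\zeta)|^2$.*

*Proof.* (a) Introduce a second copy of the signs, equipped with the conjugate functional. Gaussian integration gives

$$\mathcal Z(\zeta):=\mathbb E_0\big[A(\zeta)\overline{A(\bar\zeta)}\big]=(\Lambda\otimes\bar\Lambda)\prod_{i<j}e^{-\zeta^2(\phi_{ij}-\phi'_{ij})^2/(2n)} .$$

For $|\zeta|\le1/5$ we have $e^{2|\zeta|^2/n}-1\le1/(10n)$, so Lemma B.2 applies. It writes $\mathcal Z$ as a product of $n$ analytic ratios, each within $1/2$ of 1. Thus $\log\mathcal Z$ is analytic and bounded by $n$ on this disc.

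We have $\mathbb E_0\|H\|^j\le n^{2j}$ for $j\le K$. By Lemma B.1, the coefficients of $\mathcal Z-1$ through order $K$ have absolute sum at most $K^24^{-J}(Tn^2)^K\le n^{-3}$. The corresponding sum for $\log\mathcal Z$ is then at most $2n^{-3}$. By Cauchy's estimate, the remaining terms contribute at most $n4^{-K}\le n^{-3}$ when $|\zeta|\le1/20$. This proves (a).

(b) Put $1+f_{ij}=e^{-\zeta^2\phi_{ij}^2/(2n)}$. Then $\mathbb E_0A=\Lambda\Pi_{[n]}$, which is nonzero by Lemma B.2. The Hermite expansion of (B.2) gives

$$\mathbb E_0|A|^2=\sum_{\mathbf m}\frac{(|\zeta|^2/n)^{|\mathbf m|}}{\mathbf m!}\,\Big|\Lambda\Big(\Pi_{[n]}\prod_{i<j}\phi_{ij}^{m_{ij}}\Big)\Big|^2 ,$$

where $\mathbf m$ ranges over loopless multigraphs on $[n]$.

Each $f_{ij}$ is even at each site, so only multigraphs with all degrees even contribute. Such a multigraph has at most $|\mathbf m|$ non-isolated vertices. With $\sigma$ uniform on $\{\pm1\}^n$, Lemma B.2 yields

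$$\frac{\mathbb E_0|A|^2}{|\mathbb E_0A|^2}\le\sum_{\mathbf m\text{ even}}\frac{(9|\zeta|^2/n)^{|\mathbf m|}}{\mathbf m!}=\mathbb E_\sigma\exp\Big(\frac{9|\zeta|^2}n\sum_{i<j}\sigma_i\sigma_j\Big)\le(1-9|\zeta|^2)^{-1/2}\le\frac54 .\qquad∎$$

### B.3 The phase of a pulse

**Lemma B.4.** *There is a deterministic real triangular matrix $(c_{jl})_{1\le l\le j\le k}$, with bounded entries and determinant of modulus $\Omega(T^{-k^2})$, such that the following holds. For every deterministic real sequence $\zeta=\zeta_n\to0$, there are deterministic phases $\varphi$ with*

$$\Big\|V(\zeta)|s\rangle-\exp\Big(i\varphi+i\sum_{l\le j\le k}\zeta^jc_{jl}\xi_l\Big)|s\rangle\Big\|=O_{\mathbb P}\big(|\zeta|^{k+1}+n^{-1/2}\big).$$

*Proof.* **Taylor coefficients.** Near zero, write $\log A(\zeta)=\sum_ja_j\zeta^j$. By (B.2),

$$a_j=\frac{(-i)^j}{j!}\sum_{e_1,\dots,e_j}M_{e_1}\cdots M_{e_j}\operatorname{cum}_\Lambda(\phi_{e_1},\dots,\phi_{e_j}).$$

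Here the joint cumulant is formed from moments under $\Lambda$, so it is bounded in terms of $j$ alone. It depends only on the isomorphism type of the multigraph $\{e_1,\dots,e_j\}$. It vanishes unless that multigraph is connected and has even degrees. In particular $a_1=0$.

For a cycle, every nonempty proper subset of the edges has moment zero, so the cumulant equals the moment $\kappa_j$. Thus $a_j$ is a bounded linear combination of the sums in Lemma A.1, and the $j$-cycle has coefficient $(-i)^j\kappa_j/(2j)$. For $2\le j\le k$ we obtain

$$\operatorname{Im}(a_j-\mathbb E_0a_j)=\sum_{l\le j}c_{jl}\xi_l+O_{L^2}(n^{-1/2}),\qquad c_{jj}=\frac{\operatorname{Im}[(-i)^j\kappa_j]}{2j}. \tag{B.3}$$

Set $c_{11}=-1/2$ to account for the factor $e^{-i\zeta\xi_1/2}$ in $V$.

**The determinant.** For $j\ge3$, apply Lemma B.1 to matrices with signs on one fixed $j$-cycle and zeros elsewhere. The coefficient of $\zeta^j$ in $\log(A(\zeta)\overline{A(\bar\zeta)})$ is $2\operatorname{Re}a_j$, so $\operatorname{Re}a_j=O(1/n)$ for these matrices. Averaging $a_j$ against the product of the signs isolates $(-i)^j\kappa_j$. For $j=2$, a single edge of weight 1 gives $a_2=-\kappa_2/2$, and the same bound applies.

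In every case $\operatorname{Re}[(-i)^j\kappa_j]=O(1/n)$. By (B.1), $|\kappa_j|\ge T^{-k^2}$, so $|c_{jj}|=(1+o(1))|\kappa_j|/(2j)$. The determinant bound now follows from (B.1).

**The remainder.** Let $\tilde A=A/\mathbb E_0A$. Lemma B.3(b) and Cauchy's formula give $\sup_{|\zeta|\le1/10}|\tilde A|=O_{\mathbb P}(1)$. Since $\tilde A(0)=1$, the Schwarz lemma gives $|\tilde A-1|\le1/2$ on a disc whose inverse radius is $O_{\mathbb P}(1)$.

The order-$k$ Taylor remainder of $\log\tilde A$ at $\zeta_n$ is therefore $O_{\mathbb P}(|\zeta_n|^{k+1})$. The Taylor coefficients of $\log \tilde A$ differ from the $a_j$ by deterministic numbers. So (B.3) identifies $\arg A$ up to a deterministic phase and the stated error. Finally, Lemma B.3(a) gives

$$\big\|U(\zeta)|s\rangle-e^{i\arg A}|s\rangle\big\|^2=2(1-|A|)=O_{\mathbb P}(n^{-2}).\qquad∎$$

### B.4 Completing the proof

**Part (a).** Solve $\sum_{j\ge l}b_jc_{jl}=t_l$ for $1\le l\le k$. Cramer's rule gives $b_j=O(T^{k^2})$. Put $h=T^{-k^2-1}$ and solve the Vandermonde system

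$$\sum_{a=1}^km_a(ah)^j=b_j\qquad(1\le j\le k).$$

Then $m_a=O(T^{k^2}h^{-k})$. Round each $m_a$ to an integer, which changes each left side by $O(h)$.

The product $\prod_aV(ah)^{m_a}$ is a QAOA circuit of depth $O(T^{k^2+1}h^{-k})=(\log n)^{O(k^3)}$. By unitarity, the errors in Lemma B.4 add under products and are unchanged by inversion. The circuit therefore multiplies $|s\rangle$ by $e^{i\sum_{l\ge1}t_l\xi_l}$ and a deterministic phase, up to an error

$$O_{\mathbb P}\Big(h+T^{k^2}h^{-k}\big(h^{k+1}+n^{-1/2}\big)\Big)=o_{\mathbb P}(1).$$

Since $e^{-i\beta B}|s\rangle=e^{-i\beta n}|s\rangle$, adjusting the last mixer angle sets the deterministic phase to $t_0$.

**Part (b).** Apply (a) to the phase $\tau\mathcal L_k$, with $k$ large.

**Part (c).** Choose $k\ge1$ with $\alpha_k>\alpha_\infty-\varepsilon/2$, and apply (a) to $\tau\mathcal L_k-\pi/2$. Given $Y$, the Hadamard tests are independent signs with mean $\sin(\tau\mathcal L_k)+o_{\mathbb P}(1)$.

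Under either hypothesis, $\mathcal L_k$ has a nondegenerate Gaussian limit. Take $\tau>0$ small and then the number of tests large. The majority then equals $\operatorname{sign}\mathcal L_k$ except with limiting probability at most $\varepsilon/4$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Subtracting spikes from the GOE

For a real symmetric matrix $T$, put $D_T(a)=\det(I-2iaT/n)$. For real $a$ and independent $g,\tilde g\sim\mathcal N(0,I/n)$,

$$\mathbb Ee^{i\operatorname{Tr}TG}=e^{-\operatorname{Tr}T^2/n},\qquad\mathbb Ee^{ia(g^\top Tg+\tilde g^\top T\tilde g)}=D_T(a)^{-1}. \tag{C.1}$$

We need to realize positive powers of $D_T(a)$ as well. For $m\le n$, let $\mathbf H_m$ be an $m\times m$ complex Hermitian matrix with density proportional to $e^{-n\operatorname{Tr}H^2/4}$. Then $\operatorname{Re}\mathbf H_n$ has the law of $G$.

**Lemma C.1.** *There is an absolute constant $K$ with the following property. Let $Q$ be a polynomial on $m\times m$ Hermitian matrices, $m\le n$, such that $t\mapsto Q(H+tvv^*)$ has degree at most $n$ for all $H$ and $v$. Then*

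$$\mathbb E\big[|Q(\mathbf H_m)|\,\mathbf 1\{\|\mathbf H_m\|>K\}\big]\le\tfrac14\,\mathbb E|Q(\mathbf H_m)| .$$

*Proof.* For a univariate polynomial $\pi$ of degree at most $n$, expansion in Legendre polynomials gives $|\pi(t)|\le(8|t|)^n\int_{-1}^1|\pi|$ whenever $|t|\ge1$.

Fix a unit vector $v$. The variable $t=v^*\mathbf H_mv$ is $\mathcal N(0,2/n)$ and is independent of $\mathbf H_m-tvv^*$. Conditioning on the latter gives

$$\mathbb E\big[|Q|\,\mathbf 1\{|t|>K/2\}\big]\le\mathbb E|Q|\cdot e^{n/4}\int_{|t|>K/2}(8|t|)^ne^{-nt^2/4}\,dt\le\tfrac14\,81^{-n}\,\mathbb E|Q|$$

for a large absolute constant $K$. Now sum over a $1/4$-net of the complex unit sphere of size at most $81^m$. On this net, $\max_v|v^*Hv|\ge\|H\|/2$. ∎

The next lemma is a finite-dimensional counterpart of the failure of Cramér's theorem in free probability [BV95]. Its proof uses the determinant duality of [BH08], which we rederive.

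**Lemma C.2.** *Let $s_*=1/(3K)$. For $m\le n$ and $a_1,\dots,a_m\in(0,s_*]$, there is a signed measure on real symmetric matrices with total variation norm at most 2 and Fourier transform*

$$e^{-\operatorname{Tr}T^2/n}\prod_{b=1}^mD_T(a_b).$$

*Proof.* Let $\Delta_H=\sum_{i,j}\partial_{H_{ij}}\partial_{H_{ji}}$. On $n\times n$ Hermitian matrices define the real polynomial

$$Q=e^{-\Delta_H/n}\prod_b\det(I-a_bH).$$

Completing the square shows that

$$\mathbb E\big[Q(\mathbf H_n)e^{i\operatorname{Tr}T\mathbf H_n}\big]=e^{-\operatorname{Tr}T^2/n}\,(e^{\Delta_H/n}Q)(2iT/n),$$

which is the required transform. In particular $\mathbb EQ=1$. We weight the law of $\mathbf H_n$ by $Q$ and push it forward under the real part. It remains to show that $\mathbb E|Q|\le2$.

For $m\times m$ Hermitian $X$, let $\mathcal D(X,H)=\det(X\otimes I-I\otimes H)$. In terms of derivatives with respect to the entries of this $mn\times mn$ matrix,

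$$\Delta_X=\sum_{a,b,i,j}\partial_{(a,i),(b,i)}\,\partial_{(b,j),(a,j)},\qquad\Delta_H=\sum_{a,b,i,j}\partial_{(a,i),(a,j)}\,\partial_{(b,j),(b,i)} .$$

Corresponding terms differ by an exchange of two columns, so $\Delta_X\mathcal D=-\Delta_H\mathcal D$. The two Laplacians commute. Hence, with $X=\operatorname{diag}(1/a_b)$,

$$Q(H)=\Big(\prod_ba_b^n\Big)\,\mathbb E\,\mathcal D(X+\mathbf H_m,H).$$

Suppose $\|H\|\le K$. Since $X\succeq3K\,I$, the integrand is positive whenever $\|\mathbf H_m\|\le K$. It has degree at most $n$ along rank-one directions in $\mathbf H_m$. Lemma C.1 therefore gives $Q(H)>0$.

The polynomial $Q$ itself has degree at most $m$ along rank-one directions, because constant-coefficient differentiation preserves this property. A second application of Lemma C.1 gives

$$1=\mathbb EQ\ge\tfrac34\mathbb E|Q|-\tfrac14\mathbb E|Q| .\qquad∎$$

### C.2 Spikes with matching power sums are indistinguishable

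Assume $c<(k+1)/4$, and put $r=2\lfloor c\ell_n\rfloor$. Let $f(M)\in[0,1]$ be the acceptance probability of the algorithm.

Round the labels $(\gamma,x)$ in each query to a finite grid. As the grid is refined and enlarged, the query operators converge strongly. By dominated convergence, we may therefore assume a finite grid, at a cost of $o(1)$ in $L^1(\mathbb P_0+\mathbb P_1)$.

Each query contributes a frequency of rank at most one to the state. Hence

$$f(M)=\sum_Tc_Te^{i\operatorname{Tr}TM}\quad\text{is a finite sum with}\quad\operatorname{rank}T\le r. \tag{C.2}$$

In particular, each $D_T$ has degree at most $r$. For $a\in(0,s_*]^m$, let $S(a)=\sum_ia_i(g_ig_i^\top+\tilde g_i\tilde g_i^\top)$, with independent $\mathcal N(0,I/n)$ vectors.

**Lemma C.3.** *Fix $m$ and $a,a'\in(0,s_*]^m$ with $\sum_ia_i^j=\sum_i(a_i')^j$ for $1\le j\le k$. Then*

$$\mathbb Ef(G+S(a))-\mathbb Ef(G+S(a'))\longrightarrow0 .$$

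*Proof.* **Step 1: recurrences.** Put $s_b=s_*b/(2r)$ for $0\le b\le2r$. Let $d=2r+2m$, and let $s_{2r+1},\dots,s_d$ list the entries of $a$ and $a'$. For $\mathbf x\in\mathbb Z^d$, define

$$F(\mathbf x)=\sum_Tc_Te^{-\operatorname{Tr}T^2/n}\prod_{b=1}^dD_T(s_b)^{x_b}.$$

Lemma C.2 realizes the positive exponents. By (C.1), the negative exponents amount to convolution with a probability measure. Therefore

$$|F(\mathbf x)|\le2\quad\text{whenever }\|\mathbf x\|_1\le n. \tag{C.3}$$

Let $\mathbf v$ equal $-1$ on the coordinates of $a$ and zero elsewhere, and define $\mathbf v'$ likewise. We must show that $F(\mathbf v)-F(\mathbf v')\to0$.

We use an elementary interpolation bound. The Lagrange polynomials $l_j$ for $q+1$ equally spaced nodes spanning $[0,\sigma]$ satisfy

$$\sum_j|l_j(z)|\le\sum_j\frac{q^q(1+|z|/\sigma)^q}{j!\,(q-j)!}\le\big(2e(1+|z|/\sigma)\big)^q\qquad(z\in\mathbb C). \tag{C.4}$$

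From now on, $l_0,\dots,l_r$ refer to the nodes $s_0,\dots,s_r$. Let $\mathbf e_b$ be the coordinate vectors, with $\mathbf e_0=0$. Since $\deg D_T\le r$ and $D_T(0)=1$,

$$F(\mathbf x+\mathbf e_b)-\sum_{j=0}^rl_j(s_b)F(\mathbf x+\mathbf e_j)=0\qquad(1\le b\le d). \tag{C.5}$$

By (C.4), the coefficients of each recurrence have absolute sum at most $18^r$.

**Step 2: localization of frequencies.** Put

$$J=2\lceil\log^3n\rceil,\qquad N=\lfloor n/(2dJ)\rfloor,\qquad\delta=4\cdot18^r/N=n^{-1+o(1)} .$$

Center the $(J,N)$-window $w$ at zero. Since $J$ is even, $w$ is symmetric and positive definite, so it is maximal at zero. Thus $w_0\ge1/(JN)$. Also $w_0-w_1\le2/N^2$ by (A.2), and so $w_{\pm1}/w_0\to1$.

Set $\Psi(\mathbf x)=F(\mathbf x)\prod_b(w_{x_b}/w_0)$. It is supported in $\|\mathbf x\|_1\le n/4$ and bounded by 2. It agrees with $F$ up to $o(1)$ at $\mathbf v$ and $\mathbf v'$.

For $\vartheta$ in the torus $(\mathbb R/2\pi\mathbb Z)^d$, with the convention $\vartheta_0=0$, put

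$$P_\vartheta(z)=\sum_{j=0}^rl_j(z)e^{i\vartheta_j},\qquad\Omega=\big\{\vartheta:\ |e^{i\vartheta_b}-P_\vartheta(s_b)|\le\delta\text{ for all }b\big\}.$$

Suppose that $\vartheta$ violates the $b$-th condition. Write (C.5) as $\sum_j\rho_jF(\mathbf x+\mathbf e_j)=0$, and let $\tilde F(\mathbf x)=F(\mathbf x)e^{-i\mathbf x\cdot\vartheta}$. Then

$$\big(e^{i\vartheta_b}-P_\vartheta(s_b)\big)\tilde F=-\sum_{j\ge1}\rho_je^{i\vartheta_j}\nabla_j\tilde F .$$

Iterate this identity $J$ times, and sum by parts against the product window. By (A.2) and (C.3),

$$|\hat\Psi(\vartheta)|=\Big|\sum_{\mathbf x}\Psi(\mathbf x)e^{-i\mathbf x\cdot\vartheta}\Big|\le2n^d\Big(\frac{2\cdot18^r}{\delta N}\Big)^J=2n^d2^{-J}=o(1).$$

Let $\Psi_\Omega$ be the inverse Fourier transform of $\hat\Psi\mathbf 1_\Omega$, with respect to normalized Haar measure. We have shown that $\|\Psi-\Psi_\Omega\|_\infty=o(1)$.

**Step 3: zeros.** Fix $\vartheta\in\Omega$ and write $P=P_\vartheta$. The polynomial $P(z)\overline{P(\bar z)}-1$ has degree at most $2r$, and modulus at most $3\delta$ at $s_0,\dots,s_{2r}$. It equals $-1$ at any zero $z$ of $P$. So (C.4) gives

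$$1\le3\delta\big(2e(1+|z|/s_*)\big)^{2r}.$$

Every zero of $P$ therefore has modulus at least

$$R=(\log n)^{1/(4c)-o(1)} .$$

Since $P(0)=1$, we have $\log P(x)=-\sum_{j\ge1}\frac{x^j}j\sum_\nu z_\nu^{-j}$ on $[0,s_*]$, where the $z_\nu$ are the zeros of $P$. The matching power sums cancel the first $k$ terms, which leaves

$$\prod_i\frac{P(a_i)}{P(a_i')}=1+O(rR^{-k-1})=1+o(1).$$

The last equality uses $c<(k+1)/4$. By the definition of $\Omega$, the product equals $e^{i(\mathbf v'-\mathbf v)\cdot\vartheta}+O(\delta)$. Hence there is a positive sequence $\eta\to0$ such that

$$(\mathbf v'-\mathbf v)\cdot\vartheta\in[-\eta,\eta]\pmod{2\pi}\qquad\text{for all }\vartheta\in\Omega .$$

**Step 4: Bernstein's inequality.** Consider the sequence $\psi_j=\Psi_\Omega(\mathbf v+j(\mathbf v'-\mathbf v))$, for $j\in\mathbb Z$. It is bounded by 3, and its frequencies lie in $[-\eta,\eta]$.

Choose a Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation, convolution with $j\mapsto\eta\kappa(\eta j)$ fixes $\psi$. The first difference of this kernel has $\ell^1$ norm $O(\eta)$. Hence $\psi_1-\psi_0=O(\eta)$, and $F(\mathbf v')-F(\mathbf v)\to0$. ∎

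### C.3 Proof of Theorem 2(a)

From any subsequence, extract a further one along which $(f(M),\xi_1,\xi_2,\dots)$ converges in law under $\mathbb P_0$ to $(f_\infty,\Xi)$. Put $\phi=\mathbb E[f_\infty\mid\Xi]\in[0,1]$. For $S$ and $y$ as in Lemma A.2, approximating $\mathcal E_y$ by bounded continuous functions gives

$$\mathbb Ef(G+S)\longrightarrow\Theta(y):=\mathbb E[\phi\,\mathcal E_y]=\sum_\nu\phi_\nu\prod_jy_j^{\nu_j}.$$

The series converges absolutely by Cauchy–Schwarz. Its coefficients $\phi_\nu$ are nonzero multiples of the Hermite coefficients of $\phi$. Let $\Theta_q$ collect the terms with $\sum_jj\nu_j=q$. It is a polynomial in $y_1,\dots,y_q$.

Fix $m>\max(q,k)$. For $a\in\mathbb R^m$ with small positive entries, put $y_j(a)=2\sum_ia_i^j$. Lemma A.2 applies to $S(a)$, since the conditioning there changes the law by $o(1)$ in total variation. By Lemma C.3,

$$\Theta(y(a))=\Theta(y(a'))\quad\text{whenever }y_j(a)=y_j(a')\text{ for all }j\le k .$$

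Replace $(a,a')$ by $(\tau a,\tau a')$ and compare powers of $\tau\in(0,1]$. The same identity then holds for $\Theta_q$.

Near a point with distinct entries, $y_1(a),\dots,y_m(a)$ are local coordinates, by the Vandermonde determinant. So for $j>k$, the derivative $\partial\Theta_q/\partial y_j$ vanishes on an open set, and hence identically.

It follows that $\phi$ depends only on $\Xi_1,\dots,\Xi_k$, which proves the independence claim. The limiting advantage is that of the test $\phi$ between $(\Xi_j)_{j\le k}$ and $(\Xi_j+\theta^j)_{j\le k}$. It is at most their total variation distance, which is $\alpha_k$. ∎

### C.4 Proof of Theorem 2(b)

The construction is a form of continuous-variable quantum signal processing; compare [RBMC23]. We work on $L^2(\mathbb R^n)$. Let $\mathcal F$ be the unitary Fourier transform, and let $|0\rangle=\pi^{-n/4}e^{-\|x\|^2/2}$. For a real polynomial $g(\mu)$, write

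$$\mathsf S[g]=\exp\big(-\tfrac i2x^\top g(M)x\big).$$

**Lemma C.4.** *If $\deg g\le k$, then $\mathsf S[g]$ is an iterated strong limit of $k$-query circuits whose other gates do not depend on $M$.*

*Proof.* The cases $k=0,1$ are immediate. Otherwise write $g=a+b\mu+\mu^2\tilde g$, and let $\mathsf p=-i\nabla_x$. Then

$$\mathsf S[a+(b-R)\mu]\ \mathcal F^{-1}\mathsf S[\tilde g/R^2]\,\mathcal F\ \mathsf S[R\mu]=\mathsf S[a+b\mu]\exp\Big(-\tfrac i2(Mx-\mathsf p/R)^\top\tilde g(M)(Mx-\mathsf p/R)\Big).$$

As $R\to\infty$, the last generator converges on Schwartz functions, which form a core for its limit. The product therefore converges strongly to $\mathsf S[g]$. The two outer factors on the left cost one query each, and the middle one costs $k-2$ by induction. ∎

We use the classical formula for the Butterworth ladder filter, due to Bennett; see [WS60].

> Let $\vartheta_t=(2t-1)\pi/(2r)$ for $1\le t\le r$. Define $y_{-1}=y_0=1$ and $y_t=2ia\sin\vartheta_t\;y_{t-1}+y_{t-2}$. Then
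> $$b_r(a):=\frac{y_r+y_{r-1}}2=\prod_{t=1}^r\big(\sin\vartheta_t+i(a-\cos\vartheta_t)\big),$$
> and $|b_r(a)|^2=1+a^{2r}$ for real $a$.

Consider the circuit

$$U=\mathcal F\,\mathsf S[2g\sin\vartheta_r]\cdots\mathcal F\,\mathsf S[2g\sin\vartheta_1].$$

It factorizes in an eigenbasis of $M$. Take a mode on which $g(M)$ has eigenvalue $a$. Since $\mathcal Fe^{-vx^2/2}=v^{-1/2}e^{-x^2/(2v)}$ for $\operatorname{Re}v>0$, its state after $t$ layers is

$$\pi^{-1/4}\,y_t^{-1/2}\exp\big(-y_{t-1}x^2/(2y_t)\big).$$

A Gaussian integral now gives

$$\langle0|U|0\rangle=\prod_{j=1}^nb_r\big(g(\mu_j)\big)^{-1/2}, \tag{C.6}$$

where the $\mu_j$ are the eigenvalues of $M$. The square roots are continued from $a=0$.

Let $\psi=\arg b_r$, with $\psi(0)=0$, and put $D=\sum_t\sin\vartheta_t=1/\sin(\pi/(2r))\ge2r/\pi$. For $|a|\le1/4$,

$$\psi'(a)=\sum_t\frac{\sin\vartheta_t}{1-2a\cos\vartheta_t+a^2}=D\,\big(1+O(|a|)\big).$$

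Choose $c'\in(1/2,\,2c/k)$ and $r=\lceil c'\ell_n\rceil$. With the polynomials from (A.1), set $h=\sum_{j=1}^kt_jh_j$ and $g=-2h/D$.

Under $\mathbb P_0$, the event $\|M\|\le3$ has probability tending to one. On this event $g(\mu_j)=O(1/r)$. Since $2c'>1$, the modulus of (C.6) is at least

$$1-n\,\big(O(1)/r\big)^{2r}=1-o(1).$$

The phase of (C.6) is $\operatorname{Tr}h(M)+\operatorname{Tr}e_n(M)$, where $e_n$ has Lipschitz constant $O(1/r)$ on $[-3,3]$. Extend $e_n$ by constants outside this interval. The Gaussian Poincaré inequality gives $\operatorname{Var}_0\operatorname{Tr}e_n(M)=O(r^{-2})$. By (A.1), there is a deterministic $\varphi$ with

$$\langle0|U|0\rangle=\exp\Big(i\varphi+i\sum_{j=1}^kt_j\xi_j\Big)+o_{\mathbb P}(1).$$

By Lemma C.4 and dominated convergence at each fixed $n$, the same holds for an actual circuit with $rk$ queries. Split that circuit as $U_2U_1$, with at most $\lceil rk/2\rceil\le c\ell_n$ queries in each part.

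Prepare a control qubit in $|+\rangle$. Run $U_1$ on one branch and $U_2^\dagger$ on the other, both starting from $|0\rangle$. The branches share their queries, because the control qubit can select $\gamma$. The inner product of the two resulting states is $\langle0|U_2U_1|0\rangle$.

A phase gate on the control replaces $\varphi$ by $t_0$. Measuring $X$ on the control then gives the required sign. Contiguity transfers the conclusion to $\mathbb P_1$. ∎

### C.5 Proof of Theorem 2(c)

For $c<1/4$, use (a) with $k=0$. For $c>1/4$, part (b) supplies a sign with conditional mean $\sin\xi_1+o_{\mathbb P}(1)$. Its advantage tends to $\frac12e^{-1}\sin\theta>0$.

If $p_n/\ell_n$ is bounded along a subsequence, part (a) bounds the advantage along it by some $\alpha_k<\alpha_\infty$. Conversely, part (b) and the majority vote of Section B.4 give advantage $\alpha_\infty-\varepsilon$ with $O_\varepsilon(\ell_n)$ queries in total. If $p_n/\ell_n\to\infty$, let $\varepsilon$ tend to zero sufficiently slowly. ∎

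## Appendix D. Analysis of classical matrix–vector algorithms

We prove Proposition 3.3. Reveal the antisymmetric part of $Y$ to the algorithm, and condition on it and on the algorithm's randomness. We may then assume that the algorithm is deterministic and sees $Mv_1,\dots,Mv_m$, where $m\le\delta n$ and the $v_t$ are adaptively chosen orthonormal vectors. Let $\mathcal F_t$ be the σ-field generated by the first $t$ answers.

**Lemma D.1.** *Let $F$ be a bounded smooth function of $M$ whose gradient grows at most polynomially. Then*

$$\operatorname{Var}_0\big(\mathbb E_0[F\mid\mathcal F_m]\big)\le\frac{4m}n\,\mathbb E_0\|\nabla F\|_{\rm op}^2 .$$

*Proof.* Condition on $\mathcal F_{t-1}$. The compression of $M$ to $\{v_1,\dots,v_{t-1}\}^\perp$ is a GOE matrix with the original entry variances, and the rest of $M$ is determined. This follows by induction from rotation invariance, as in [SER18].

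The next answer reveals independent $\mathcal N(0,2/n)$ coordinates along $v_tv_t^\top$ and along $(v_te^\top+ev_t^\top)/\sqrt2$, where $e$ runs over an orthonormal basis of $\{v_1,\dots,v_t\}^\perp$. The projection of $\nabla F$ onto these directions has squared norm at most $2\|(\nabla F)v_t\|^2$.

By the Gaussian Poincaré inequality and Jensen's inequality, the $t$-th martingale increment has second moment at most $(4/n)\,\mathbb E_0\|\nabla F\|_{\rm op}^2$. Summing over $t$ proves the lemma. ∎

By Lemma A.2 and (A.1), there are an integer $k$ and a smooth compactly supported $\chi$ such that

$$F=\chi\Big(\big(\operatorname{Tr}h_j(M)-\mathbb E_0\operatorname{Tr}h_j(M)\big)_{j\le k}\Big)$$

satisfies $\mathbb E_0|L_n-F|\le\varepsilon/3$ for large $n$. Its gradient is $\sum_j(\partial_j\chi)\,h_j'(M)$. The moments of $\|M\|$ are bounded, so $\mathbb E_0\|\nabla F\|_{\rm op}^2\le K_\varepsilon$ for a constant $K_\varepsilon$.

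For any $\mathcal F_m$-measurable test $f$ with values in $[0,1]$,

$$|\mathrm{Adv}|=\big|\mathbb E_0[f\,(L_n-1)]\big|\le\frac{2\varepsilon}3+\operatorname{Var}_0\big(\mathbb E_0[F\mid\mathcal F_m]\big)^{1/2}\le\frac{2\varepsilon}3+2\sqrt{\delta K_\varepsilon}.$$

Choosing $\delta$ small enough completes the proof. ∎
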